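# Quantum Distribution Learning in Statistical Distance Is Not PP-Hard under Adaptive Sampler-Based Reductions, Unless the Counting Hierarchy Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiroka, Hsieh and Morimae characterized one-way puzzles by the average-case hardness of proper quantum distribution learning. They asked whether the worst-case hardness of this task follows from $\mathbf{PP}\neq\mathbf{BQP}$. The classical counterpart, with $\mathbf{NP}$ in place of $\mathbf{PP}$, is proved with one call to the learner. So is the quantum statement for agnostic learning in KL divergence.

We show that, unless the counting hierarchy collapses to $\Sigma_2^{\mathbf{PP}}$, even agnostic learning in statistical distance is not $\mathbf{PP}$-hard under two broad classes of black-box reductions.

- The first consists of fully adaptive quantum reductions whose calls are classical and give the learner independent samples from circuits of their choice. The number and size of these circuits do not grow with the learner's sample complexity.
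- The second consists of classical reductions that choose the samples arbitrarily, in parallel threads whose length is polynomially smaller than the sample complexity.

The result is unrelativized. It rests on a new upper bound: every language that a quantum polynomial-time machine decides by adaptively estimating statistical distances between quantum samplers, through classical queries, lies in $\mathbf{AWPP}/\mathrm{poly}$. This remains true when the distances are optimized over exponentially many samplers.

## 1 Introduction

One-way puzzles (OWPuzzs) [KT24] are a basic primitive of quantum cryptography. They can exist only if $\mathbf{PP}\neq\mathbf{BQP}$ [CGG+23], and the converse is a central open problem [KT25].

Hiroka, Hsieh and Morimae [HHM25] proposed a route to the converse through learning. They proved that OWPuzzs exist exactly when proper quantum distribution learning is hard on average. Two steps would then remain: derive worst-case hardness of learning from $\mathbf{PP}\neq\mathbf{BQP}$, and reduce the worst case to the average case.

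Classically, the first step is easy. Let the distribution with parameter $(\varphi,w)$ output the formula $\varphi$ if $w$ satisfies it, and $\bot$ otherwise. Properly learning the point mass on a satisfiable $\varphi$ finds a satisfying assignment. A similar one-call reduction shows that agnostic quantum learning in KL divergence is $\mathbf{PP}$-hard [HHM25, Theorem 1.3]. The connection to OWPuzzs, however, concerns statistical distance, and there the following question was left open.

> *Is quantum distribution learning in statistical distance $\mathbf{PP}$-hard?*

They showed that a classical black-box proof would derive $\mathbf{SampBQP}\neq\mathbf{SampBPP}$ from the infiniteness of the polynomial hierarchy [HHM25, Theorems 1.2 and 1.8]. That conclusion is believed to be true. Their result therefore says that a reduction would be hard to find, but gives no evidence against its existence.

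### 1.1 Our Results

**Learning and PP.** We give a negative answer for two classes of reductions, assuming that the counting hierarchy $\mathbf{CH}$ does not collapse. Let $x$ be the input of the reduction and $t$ the number of samples that the learner takes. Definition 4.2 gives the details.

- A *sampler-based* reduction is a quantum polynomial-time (QPT) algorithm that makes $\mathrm{poly}(|x|)$ classical calls. For each call it chooses a quantum circuit of size $\mathrm{poly}(|x|)$ and gives the learner $t$ independent samples from it. It may be fully adaptive and keep quantum memory between calls.
- A *classical reduction of sublinear depth* chooses the samples arbitrarily. It runs polynomially many parallel threads, each making at most $\mathrm{poly}(|x|)\,t^{1-c}$ adaptive calls, for a constant $c>0$. This includes all classical non-adaptive reductions, and all classical adaptive reductions whose number of calls does not depend on $t$.

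**Theorem 1.1.** *If agnostic quantum distribution learning in statistical distance is $\mathbf{PP}$-hard under a sampler-based reduction, or under a classical reduction of sublinear depth, then $\mathbf{CH}=\Sigma_2^{\mathbf{PP}}$. The same holds for worst-case and average-case proper learning.*

Both one-call reductions described above are of both types. Thus, unless $\mathbf{CH}$ collapses, these reductions separate statistical distance from KL divergence, and they cannot carry out the first step of the route.

**The complexity of statistical distance.** Theorem 1.1 follows from a structural result. A *coin oracle* for a function $F:\{0,1\}^*\to[0,1]$ takes a classical query $u$ and returns a fresh bit that equals 1 with probability $F(u)$. It allows $F$ to be estimated to any inverse-polynomial accuracy.

**Theorem 1.2.** *Let $P$ and $Q$ be QPT samplers with classical outputs, and let*
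$$F(u)=\operatorname*{opt}_{z_1}\cdots\operatorname*{opt}_{z_r}\ \mathsf{SD}\big(P(u,z_1,\dots,z_r),\,Q(u,z_1,\dots,z_r)\big).$$
*Here $r$ is constant, each $z_i$ has polynomial length, and each* opt *is* max *or* min. *Every language decided with bounded error by a QPT machine with adaptive access to the coin oracle for $F$ is in $\mathbf{AWPP}/\mathrm{poly}$. If this language is $\mathbf{PP}$-complete, then $\mathbf{CH}=\Sigma_2^{\mathbf{PP}}$.*

For example, Theorem 1.2 applies to estimating how well the best classical circuit of a given size imitates a given quantum circuit.

**What is not covered.** We require one reduction to work for all learners, including randomized ones. We do not treat calls in superposition, quantum reductions that choose samples individually, or classical reductions with longer adaptive chains. In particular, we do not refute the $\mathbf{PP}$-hardness assumption of [HHM25] in its unrestricted form.

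Some restriction on quantum reductions is to be expected. The argument for [HHM25, Theorem 1.4] turns the standard quantum advantage assumption into a quantum reduction from $\mathbf{PP}$ to learning. That reduction uses hybrid arguments on individual samples.

### 1.2 Related Works

**Limits of reductions.** Barriers that derive a collapse from a reduction go back to [FF93, BT06]. The closest work on learning is by Applebaum, Barak and Xiao [ABX08], who study $\mathbf{NP}$-hardness of improper PAC learning under reductions with boundedly many adaptive rounds. Our sampler-based model follows theirs, but allows quantum computation and polynomially many rounds.

**Oracle barriers.** Aaronson and Chen [AC17] and Chen, Morimae and Yamakawa [CMY26] give relativization barriers for sampling advantage and for OWPuzzs. These leave open non-relativizing arguments, such as polynomial interpolation. Theorem 1.1 places no restriction on how a reduction processes its input.

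**Upper bounds.** Fortnow and Rogers [FR99] proved $\mathbf{BQP}\subseteq\mathbf{AWPP}$, a class that is low for $\mathbf{PP}$. Theorem 1.2 extends this containment, at the price of advice. A relativizing proof cannot remove the advice, since $\mathbf{SZK}\not\subseteq\mathbf{PP}$ relative to an oracle [BCH+17]. For classical samplers, Mahmoody and Xiao [MX10] showed that adaptive randomized reductions to statistical difference stay in $\mathbf{AM}\cap\mathbf{coAM}$. Protocols of that kind use the sampler's random tape, which a quantum sampler lacks.

**Techniques.** We borrow random weights from min-hashing and precision sampling [Bro97, AKO11], isolation polynomials from [VV86, TO92], and random thresholds from [MX10]. Evaluating polynomials on approximate bits comes from work on robust polynomials [BNRW07]. Our learner combines minimum-distance estimation [Yat85] with next-sample prediction in the style of [IL90, HN23].

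### 1.3 Technical Overview

**Proof of Theorem 1.2.** We want a low-degree polynomial in output probabilities that is close to 1 when $F(u)\geq\theta+1/k$ and close to 0 when $F(u)\leq\theta$. This alone does not survive adaptivity. A wrong answer has tiny weight, but it can lead to a query inside the gap, where the polynomial is enormous.

We therefore control a ratio of exponents. We require error $2^{-k\lambda}$ outside the gap and magnitude at most $2^{\lambda}$ everywhere, for some polynomial $\lambda$. One wrong answer then outweighs the growth caused by all other queries. We call $F$ *tame* if this is possible for every $k$.

To show that statistical distance is tame, we multiply each probability by a heavy-tailed random weight and apply a polynomial step function. The step function behaves well on $[0,R]$, and an argument exceeds $R$ with probability $O(1/R)$. The step lies near an endpoint of the interval, so the degree needs to grow only as $\sqrt R$. The expected logarithm of the overflow therefore decays as $1/\sqrt R$. A multilinear threshold polynomial turns this into the required ratio.

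We then show that tameness survives maximization. Finally, we use the same random weights to sample a transcript of the adaptive quantum machine.

**Proof of Theorem 1.1.** With Theorem 1.2 we can find a good hypothesis for a target distribution that is given by a sampler. A learner, however, sees only samples. We build a learner that tries to explain its samples by a predictor. If the predictor passes certain tests, the learner optimizes against the predictor. Otherwise it uses an inefficient estimator.

This learner is correct for every target distribution, whichever predictor is used. We choose the predictor so that the calls of the reduction almost always pass the tests. The simulation then needs neither the tests nor the inefficient estimator.

## 2 Preliminaries

### 2.1 Basic Notations

Logarithms are base 2, $[N]=\{1,\dots,N\}$, and $\mathsf{SD}$ is statistical distance. We identify a language with its characteristic function. Quantum circuits use Hadamard, Toffoli and NOT gates and computational-basis measurements. This gate set is universal for approximating output distributions. Strings are padded to a common length when convenient.

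### 2.2 Complexity Classes

A *counting family* is a sequence of functions
$$g_k(u)=f(1^k,a_k,u)/2^{q(k)}$$
on strings $u$ of length polynomial in $k$. Here $f\in\mathbf{GapP}$, $q$ is a polynomial, and $a_k$ is an advice string of polynomial length. We often omit $k$. The values of a counting family are bounded by $2^{\mathrm{poly}(k)}$. We use three standard facts.

1. Counting families contain dyadic constants with polynomially many bits. They are closed under exponential sums, polynomial products, and preprocessing by polynomial-size circuits [FFK94].
2. Output probabilities of quantum circuits form a counting family [FR99].
3. The characteristic function of an $\mathbf{NP}$ language is exactly a counting family [VV86, TO92].

A *counting distribution* is a map $u\mapsto P_u$ to distributions on strings of polynomial length, such that $(u,a)\mapsto P_u(a)$ for $|u|\leq k$ is a counting family. QPT samplers give counting distributions by Fact 2. So do probabilistic polynomial-time (PPT) samplers with an $\mathbf{NP}$ oracle: sum over the coins and the oracle answers, and use Fact 3 to keep only the correct answers.

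We write $L\in\mathbf{AWPP}/\mathrm{poly}$ if some counting family satisfies $|g_k(x)-L(x)|\leq 2^{-k}$ for all $|x|\leq k$. Nothing is required for incorrect advice.

The class $\mathbf{CH}=\mathbf{PP}\cup\mathbf{PP}^{\mathbf{PP}}\cup\cdots$ consists of the languages defined by constantly many nested majority quantifiers over a polynomial-time predicate [Tor91].

**Lemma 2.1.** *If $\mathbf{PP}\subseteq\mathbf{AWPP}/\mathrm{poly}$, then $\mathbf{CH}=\Sigma_2^{\mathbf{PP}}$.*

*Proof.* Let $L'\in\mathbf{AWPP}/\mathrm{poly}$, and let $L(x)$ be the majority of $L'(x,y)$ over $y\in\{0,1\}^m$. For a large polynomial $k$, the sum $\sum_y g_k(x,y)$ is within $1/4$ of $\sum_yL'(x,y)$. Hence $L\in\mathbf{PP}/\mathrm{poly}\subseteq\mathbf{AWPP}/\mathrm{poly}$. By induction, $\mathbf{CH}\subseteq\mathbf{PP}/\mathrm{poly}$.

We finish with a Karp–Lipton argument. Take a formula with majority quantifiers over $y_1,\dots,y_r\in\{0,1\}^m$. Let $V_i(x,y_1,\dots,y_{i-1},w)$ count the strings $y_i$ with prefix $w$ that make the rest of the formula true. The bits of $V_i$ are in $\mathbf{CH}$, so the $V_i$ have polynomial-size circuits with $\mathbf{PP}$ gates.

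These functions are the unique solution of the following local identities. For $|w|<m$, the value at $w$ is the sum of the values at $w0$ and $w1$. For $|w|=m$, it is the predicate if $i=r$, and otherwise the indicator that $V_{i+1}$ at the empty prefix exceeds $2^{m-1}$. A $\Sigma_2^{\mathbf{PP}}$ machine guesses the circuits, checks all the identities, and reads off the answer. ∎

### 2.3 Lemmas

**Lemma 2.2 (Step polynomial).** *There is an integer constant $C\geq1$ with the following property. For integers $K\geq1$ and $R\geq4$, and $0<\eta\leq1$, there is a polynomial $\beta$ of degree $d\leq CK\sqrt R/\eta^3$, with dyadic coefficients of $\mathrm{poly}(K,R,1/\eta)$ bits, such that:*

1. *$\beta$ maps $[0,R]$ into $[0,1]$;*
2. *$\beta\leq2^{-K}$ on $[0,1]$, and $\beta\geq1-2^{-K}$ on $[1+\eta,R]$;*
3. *$|\beta(y)|\leq\max(1,4y/R)^d$ for all $y\geq0$.*

*Proof.* For $0<\xi\le1/2$, the function $e^{-y}$ has a uniform $\xi$-approximation on $[0,R]$ of degree $O\big(\sqrt{\max(R,\log(1/\xi))\log(1/\xi)}\big)$ [SV14, Theorem 4.1]. Take $\xi$ to be a small multiple of $\eta$, round the coefficients, and shrink the range slightly. This gives a dyadic polynomial $f:[0,R]\to[0,1]$ of degree $O(\sqrt R/\eta)$ within $\eta/50$ of $e^{-y}$.

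Since $e^{-1}-e^{-1-\eta}\geq\eta/8$, the values of $f$ on $[0,1]$ exceed those on $[1+\eta,R]$ by at least $\eta/12$. Let $a$ be the midpoint of this gap, and set
$$\beta(y)=\sum_{j\leq aJ}\binom Jj f(y)^j(1-f(y))^{J-j},\qquad J=O(K/\eta^2).$$
Item 1 is immediate, and item 2 is Hoeffding's inequality. For $y>R$, the extremal property of the Chebyshev polynomial $T_d$ gives $|\beta(y)|\leq T_d(2y/R-1)\leq(4y/R)^d$. ∎

**Lemma 2.3 (Random weights).** *Let $N$ be a power of two, let $\phi:\{0,1\}^\ell\to[N]$ be a pairwise independent uniform hash function, and put $G(a)=\lfloor N/\phi(a)\rfloor$. For $0\leq w\leq c$ and $y>0$,*
$$\frac{w}{y+c}-\frac1N\ \leq\ \Pr[wG(a)\geq y]\ \leq\ \frac wy.$$
*If numbers $w_a\geq0$ have sum $W$ and $Y^*=\max_a w_aG(a)$, then*
$$\Pr[Y^*\geq y]\leq W/y,\qquad \mathbb E\log\max(1,4Y^*/R)\leq 6W/R.$$

*Proof.* For integers $j\ge1$ we have $\Pr[G(a)\geq j]=\lfloor N/j\rfloor/N$. For $w>0$, take $j=\lceil y/w\rceil$, which lies between $y/w$ and $(y+c)/w$. The tail bound for $Y^*$ is a union bound. Integrating it bounds the expectation by $\int_0^\infty(4W/R)2^{-s}\,ds\leq6W/R$. ∎

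**Lemma 2.4 (Amplification).** *Let $v(x,r)$ be a counting family, where $|x|\leq k$ and $r$ is a uniform string. Let $K,B,1/\gamma\ge1$ be polynomially bounded in $k$, and put $p_b(x)=\Pr_r[\,|v(x,r)-b|\leq2^{-K}]$. Suppose that for every $x$,*
$$\mathbb E_r\log\big(|v(x,r)|+|1-v(x,r)|\big)\leq B-2.$$
*Then there are a polynomially bounded $M\geq k$ and a counting family $g(x,\alpha)$, for rational $\alpha\in[0,1]$, such that:*

1. *$|g|\leq2^{BM}$ always;*
2. *$|g-1|\leq2^{(B-\gamma K/2)M}$ if $p_1(x)\geq\alpha+\gamma$;*
3. *$|g|\leq2^{(B-\gamma K/2)M}$ if $1-p_0(x)\leq\alpha-\gamma$.*

*Proof.* Draw $r_1,\dots,r_M$ independently. Write $v_i=v(x,r_i)$ and $a_i=|v_i|+|1-v_i|\geq1$. Call $i$ *$b$-good* if $|v_i-b|\leq2^{-K}$.

The variables $\log a_i$ are polynomially bounded. By Hoeffding's inequality and a union bound, for a large polynomial $M$ one choice of the $r_i$ has the following properties for all $x$. The product $\prod_i a_i$ is at most $2^{(B-1)M}$, and the fraction of $b$-good indices is within $\gamma/2$ of $p_b(x)$ for both $b$. Take this choice as advice and define
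$$g=\sum_{I\subseteq[M],\ |I|\geq\alpha M}\ \prod_{i\in I}v_i\prod_{i\notin I}(1-v_i).$$
Then $|g|\leq\prod_i a_i$, which gives item 1.

In the case of item 3, every $I$ in the sum contains at least $\gamma M/2$ indices that are 0-good. Each of the at most $2^M$ terms is therefore at most $2^{-\gamma KM/2}\prod_ia_i$ in absolute value.

The sum over all $I\subseteq[M]$ is identically 1, so $1-g$ is the sum over $|I|<\alpha M$. In the case of item 2, each such $I$ omits at least $\gamma M/2$ indices that are 1-good, and the same bound applies. ∎

## 3 Statistical Distance and AWPP

Let $\Theta_k=\{0,1/k,\dots,(k-1)/k\}$.

**Definition 3.1 (Tame functions).** A function $F:\{0,1\}^*\to[0,1]$ is *tame* if there are a counting family $g_k(u,\theta)$ and numbers $k\leq\lambda_k\leq\mathrm{poly}(k)$ such that, for all $|u|\leq k$ and $\theta\in\Theta_k$:

1. $|g_k(u,\theta)|\leq2^{\lambda_k}$;
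2. $|g_k(u,\theta)-1|\leq2^{-k\lambda_k}$ if $F(u)\geq\theta+1/k$;
3. $|g_k(u,\theta)|\leq2^{-k\lambda_k}$ if $F(u)\leq\theta$.

If $F$ is tame, then so is $1-F$. Use $1-g_{2k}(u,1-\theta-1/k)$, with exponent $\lambda_{2k}+1$.

Theorem 1.2 is a consequence of Lemma 2.1 and the next three lemmas.

**Lemma 3.2.** *For counting distributions $P$ and $Q$, the function $u\mapsto\mathsf{SD}(P_u,Q_u)$ is tame.*

**Lemma 3.3.** *If $F'$ is tame and $z$ ranges over strings of polynomial length, then $F(u)=\max_zF'(u,z)$ is tame.*

**Lemma 3.4.** *If $F$ is tame, every language decided with bounded error by a QPT machine with adaptive access to the coin oracle for $F$ is in $\mathbf{AWPP}/\mathrm{poly}$.*

### 3.1 Proof of Lemma 3.2

Fix $k$, and let $P=P_u$ and $Q=Q_u$ be distributions on $\{0,1\}^\ell$. It suffices to treat the overlap
$$\omega=1-\mathsf{SD}(P,Q)=\sum_a\min(P(a),Q(a)).$$
Let $\eta$ be the power of two in $(1/(24k),1/(12k)]$, and set
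$$R=(2400Ck/\eta^4)^2,\qquad K=100k(\ell+4)/\eta^2,\qquad N=2^\ell/\eta^2.$$
Take $\beta$ from Lemma 2.2 and $G$ from Lemma 2.3. Define
$$v=\sum_a\beta\big(\eta P(a)G(a)\big)\,\beta\big(\eta Q(a)G(a)\big).$$
This is a counting family whose random input is the hash function. Write
$$Z(a)=\eta\min(P(a),Q(a))\,G(a),\qquad Y^*=\max_a\ \eta\max(P(a),Q(a))\,G(a).$$
By Lemma 2.3, $\Pr[Y^*>R]\leq2\eta/R\leq\eta^2$. Let $p_b=\Pr[\,|v-b|\leq2^{-K/2}]$.

**Values near 0.** Suppose that $Y^*\leq R$ and every $Z(a)<1$. In each term, one factor is at most $2^{-K}$ and the other is at most 1. Thus $|v|\leq2^{\ell-K}\le 2^{-K/2}$. A union bound gives
$$1-p_0\leq\eta\omega+\eta^2.\tag{1}$$

**Values near 1.** Suppose that $Y^*\leq R$, that some $a$ has $Z(a)\geq1+\eta$, and that all other $a'$ have $Z(a')<1$. Then $|v-1|\leq2^{\ell+1-K}\le2^{-K/2}$. By pairwise independence,
$$\begin{aligned}
p_1&\geq\sum_a\Pr[Z(a)\geq1+\eta]-\sum_{a\neq a'}\Pr[Z(a)\geq1]\Pr[Z(a')\geq1]-\eta^2\\
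&\geq\frac{\eta\omega}{1+2\eta}-\frac{2^\ell}N-2\eta^2\ \geq\ \eta\omega-5\eta^2.
\end{aligned}\tag{2}$$

**Overflow.** We always have $|v|\leq2^\ell\max(1,4Y^*/R)^{2d}$. Put $B=\eta^2K/(50k)$. Lemma 2.3 gives
$$\mathbb E\log(|v|+|1-v|)\leq\ell+2+\frac{24\eta d}R\leq\ell+2+\frac{24CK}{\eta^2\sqrt R}\leq B-2.$$
The last step holds because $\ell+4$ and $24CK/(\eta^2\sqrt R)$ both equal $B/2$.

**Amplification.** Apply Lemma 2.4 with precision exponent $K/2$, with $\gamma=\eta^2$, and with $\alpha=\eta(\theta+1/(2k))$. Note that $\eta/(2k)\geq6\eta^2$. If $\omega\geq\theta+1/k$, then (2) gives $p_1\geq\alpha+\gamma$. If $\omega\leq\theta$, then (1) gives $1-p_0\leq\alpha-\gamma$. Finally, $\gamma K/4\geq(k+1)B$. Definition 3.1 therefore holds with $\lambda_k=BM$. ∎

### 3.2 Proof of Lemma 3.3

Fix $k$, and let $z\in\{0,1\}^n$ with $n\le\mathrm{poly}(k)$. Put $J=100k(n+1)^2$. Choose a polynomially bounded multiple $k'$ of $k$ that is at least $6kJ$ and at least the length of $(u,z)$. Let $g'$ and $\lambda'$ witness the tameness of $F'$ at $k'$.

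For $0\leq j\leq n+1$, define
$$\theta_j=\theta+j/k',\qquad A_j=\{z:F'(u,z)>\theta_j\}.$$
For every $i\in[n+1]$ and $l\in[100k]$, independently choose a pairwise independent hash function $\phi_{i,l}:\{0,1\}^n\to\{0,1\}^i$. Set
$$g(u,\theta)=1-\prod_{j=0}^{n}\prod_{i,l}\Big(1-\sum_{z:\ \phi_{i,l}(z)=0}g'\big((u,z),\theta_j\big)\Big).$$
There are $J$ factors, each of absolute value at most $1+2^{n+\lambda'}\leq2^{2\lambda'}$. Thus $|g|\leq2^\lambda$ for $\lambda=3J\lambda'$.

Suppose that $F(u)\leq\theta$. Every factor is then within $2^{n-k'\lambda'}$ of 1, so $|g|\leq2J\cdot2^{n-k'\lambda'}\leq2^{-k\lambda}$.

Suppose that $F(u)\geq\theta+1/k$. Then $A_{n+1}\neq\emptyset$. Since $|A_0|\leq2^n$, some $j\leq n$ has $|A_j|\leq2|A_{j+1}|$. Choose $i$ with $2|A_j|\leq2^i<4|A_j|$. With probability at least
$$|A_{j+1}|\,2^{-i}\,(1-|A_j|2^{-i})\geq1/16,$$
exactly one element of $A_j$ hashes to zero under $\phi_{i,l}$, and that element lies in $A_{j+1}$.

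There are at most $k2^{k+1}$ pairs $(u,\theta)$, and $k2^{k+1}(15/16)^{100k}<1$. We can therefore fix the hash functions as advice so that, for every pair with $F(u)\geq\theta+1/k$, this event occurs for some $l$. The corresponding factor is at most $2^{n-k'\lambda'}$ in absolute value. Hence
$$|g-1|\leq2^{n-k'\lambda'+2J\lambda'}\leq2^{-k\lambda}.\qquad∎$$

### 3.3 Proof of Lemma 3.4

Let $L$ be the language. Reduce the error of the machine to $10^{-3}$, and consider inputs $|x|\leq m$. We may assume that the machine makes exactly $s$ queries. A transcript
$$\tau=(u_1,b_1,\dots,u_s,b_s,o)$$
lists the queries, the answers and the output. Encode it in $\ell$ bits, where $s\leq\ell\leq\mathrm{poly}(m)$.

Let $P(\tau)$ be the probability that the machine asks $u_1,\dots,u_s$ and outputs $o$ when the answers are fixed to $b_1,\dots,b_s$. This is an output probability of a quantum circuit, so it is a counting family. For any rule that answers $u$ by $b$ with probability $\pi(b|u)$,
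$$\sum_\tau P(\tau)\prod_j\pi(b_j|u_j)=1.\tag{3}$$

Let $k=C_1\ell^2$ for a large constant $C_1\geq10^4$, and let $g$ and $\lambda$ witness tameness at $k$. Draw $\theta_1,\dots,\theta_s$ independently and uniformly from $\Theta_k$.

**Classifying transcripts.** Say that step $j$ *forces 1* if $F(u_j)\geq\theta_j+1/k$, and *forces 0* if $F(u_j)\leq\theta_j$. A transcript is *dead* if some step $j$ forces $1-b_j$, and *live* otherwise. It is *clean* if every step $j$ forces $b_j$.

For a fixed query $u$, the probability that nothing is forced is at most $1/k$. The probability that $b$ is forced is at most the probability that the coin oracle returns $b$.

Let $W$ be the total $P$-mass of the live transcripts. Let $A$ be the mass of the clean transcripts with output $L(x)$. By (3), we have $A\leq1$ and
$$\mathbb EW\leq(1+1/k)^s\leq1.001,\qquad\mathbb EA\geq(1-1/k)^s-10^{-3}\geq0.998.\tag{4}$$

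Let $H(\tau)$ be the product over $j$ of $g(u_j,\theta_j)$ when $b_j=1$, and of $1-g(u_j,\theta_j)$ when $b_j=0$. Tameness gives three bounds:

- $|H(\tau)|\leq2^{(\lambda+1)s}$ for every $\tau$;
- $|H(\tau)|\leq2^{(\lambda+1)s-k\lambda}$ for dead $\tau$;
- $|H(\tau)-1|\leq2s\cdot2^{-k\lambda}$ for clean $\tau$.

**Sampling a transcript.** Set
$$\Lambda=\ell+(\lambda+1)s,\qquad K=10^4(\Lambda+4),\qquad R=(10^4C)^2,\qquad N=2^{\ell+10}.$$
Take $\beta$ from Lemma 2.2 with $\eta=1$. Its degree is $d=O(K)=O(\ell\lambda)$. Therefore $d\log N+K=O(\ell^2\lambda)$, with an absolute implied constant. Choose $C_1$ so that
$$k\lambda\geq d\log N+K.\tag{5}$$
This choice is not circular, because $\lambda$ cancels.

With $G$ from Lemma 2.3, define $Y(\tau)=P(\tau)G(\tau)/8$ and
$$v=\sum_{\tau:\ o=1}\beta(Y(\tau))\,H(\tau).$$
This is a counting family whose random input consists of the thresholds and the hash function.

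We always have $|\beta(Y(\tau))|\leq N^d$. By (5), a dead transcript contributes at most $2^{(\lambda+1)s-K}$ in absolute value. The same bound holds for a live transcript with $Y(\tau)<1$. An accepting clean transcript with $2\leq Y(\tau)\leq R$ contributes 1, up to the same error. These errors add up to at most $2^{\Lambda-K}\leq2^{-K/2}$. Let $p_b=\Pr[\,|v-b|\leq2^{-K/2}]$.

Suppose that $x\notin L$. The accepting live transcripts have mass at most $W-A$. If none of them has $Y\geq1$, then $|v|\leq2^{-K/2}$. Thus
$$1-p_0\leq\mathbb E(W-A)/8\leq0.02.$$

Suppose that $x\in L$. We have $|v-1|\leq2^{-K/2}$ if one accepting clean transcript has $2\leq Y\leq R$ and all other live transcripts have $Y<1$. Lemma 2.3, pairwise independence and (4) give
$$p_1\geq\mathbb E\Big[\frac A{17}-\frac{2^\ell}N-\frac A{16}\cdot\frac W8-\frac W{8R}\Big]\geq0.04.$$

**Overflow.** Let $Y^*$ be the maximum of $Y$ over the live transcripts. Using the bound on dead transcripts, we get $|v|\leq2^\Lambda\max(1,4Y^*/R)^d$. By Lemma 2.3 and (4),
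$$\mathbb E\log(|v|+|1-v|)\leq\Lambda+2+d/R\leq B-2,\qquad\text{where }B=2K/10^4.$$

Apply Lemma 2.4 with index $m$, precision exponent $K/2$, $\alpha=0.03$ and $\gamma=0.01$. Since $B-K/400\leq-1$, the resulting counting family is within $2^{-M}\leq2^{-m}$ of $L(x)$. ∎

## 4 Reductions to Quantum Distribution Learning

Fix a QPT algorithm $\mathcal D$ and nondecreasing polynomials $\epsilon,\delta\geq1$. For $z\in\{0,1\}^n$, let $D_z$ be the output distribution of $\mathcal D(1^n,z)$ on $\{0,1\}^{\ell(n)}$.

**Definition 4.1 (Learner).** A *$t$-sample learner* for length $n$ is a randomized map $\mathcal O_n$, not necessarily efficient, from lists of $t$ strings to $\{0,1\}^n$. For every distribution $T$ on $\{0,1\}^{\ell(n)}$, with probability at least $1-1/\delta(n)$ over $X\leftarrow T^{\otimes t}$ and $h\leftarrow\mathcal O_n(X)$, it must satisfy
$$\mathsf{SD}(T,D_h)\leq3\,\mathsf{Opt}+1/\epsilon(n),\qquad\text{where }\mathsf{Opt}=\min_z\mathsf{SD}(T,D_z).$$

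Such a learner meets the agnostic requirement of [HHM25], which allows the factor $3+1/\epsilon(n)$. Taking $\mathsf{Opt}=0$ shows that it also solves worst-case and average-case proper learning. A reduction to any of these tasks must therefore work with it.

**Definition 4.2 (Reductions).** A *black-box reduction* from a language $L$ to learning $\mathcal D$ consists of a QPT algorithm $\mathcal R$ and a polynomial $p$. On input $(x,1^t)$, it makes classical calls $(1^n,X)$ with $n\leq p(|x|)$ and receives $\mathcal O_n(X)$. For all $x$ and $t$, and all $t$-sample learners $\mathcal O_1,\dots,\mathcal O_{p(|x|)}$, it outputs $L(x)$ with probability at least $2/3$.

- The reduction is *sampler-based* if it makes at most $p(|x|)$ calls, each of the following form. It writes a classical description, of at most $p(|x|)$ bits, of a quantum circuit $T$. It then obtains $X$ from $t$ fresh runs of $T$. It may keep the samples and any quantum registers.
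- The reduction is *classical of sublinear depth* if it is PPT and has the following form, for a constant $c>0$. It tosses its coins and runs $\mathrm{poly}(|x|,t)$ threads. Each thread sees the input, the coins and its own answers, and makes at most $p(|x|)\,t^{1-c}$ calls. The output is computed from all the threads together.

**Theorem 4.3.** *If $L$ has a sampler-based reduction, or a classical reduction of sublinear depth, to learning $\mathcal D$, then $L\in\mathbf{AWPP}/\mathrm{poly}$.*

Theorem 1.1 follows by taking a $\mathbf{PP}$-complete $L$ and applying Lemma 2.1. We first construct a learner and then treat the two cases. Throughout, write $p=p(|x|)$ and $\eta=1/(7\epsilon(p))$.

### 4.1 A Learner from Any Predictor

Let $\mathsf{Loss}:\{0,1\}^n\to[0,1]$. The procedure $\mathsf{Select}(\mathsf{Loss})$ uses coins with biases
$$\Phi(w)=\max_{z\text{ extending }w}\big(1-\mathsf{Loss}(z)\big).$$
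Starting from the empty prefix, it estimates $\Phi(w0)$ and $\Phi(w1)$ within $\eta/(2n)$ and appends the bit with the larger estimate. Each step loses at most $\eta/n$. Thus, with probability at least $1-1/(2\delta(p))$, it returns $h$ with
$$\mathsf{Loss}(h)\leq\min_z\mathsf{Loss}(z)+\eta.\tag{6}$$
It uses at most $c_0=\mathrm{poly}(|x|)$ coins, a number independent of $t$.

A *predictor* $S$ assigns a distribution $S_i$ to each prefix $(x_1,\dots,x_{i-1})$. For $X=(x_1,\dots,x_t)$, put
$$\mathsf{Loss}_X(z)=\frac1t\sum_i\mathsf{SD}(S_i,D_z).$$

A *test* is a sequence of sets $(A_i)$ in which $A_i$ depends only on $x_1,\dots,x_{i-1}$. We use the following tests, of which there are at most $2^{2n+1}$:

- for each $z$, the sets $A_i=\{a:S_i(a)>D_z(a)\}$;
- for each pair $(z,z')$, the constant sequence $A_i=A_{z,z'}=\{a:D_z(a)>D_{z'}(a)\}$.

Call $X$ *calibrated* if every test satisfies
$$\Big|\frac1t\sum_i\big(\mathbf 1[x_i\in A_i]-S_i(A_i)\big)\Big|\leq2\eta.$$

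Suppose that $X$ is drawn from a process in which $x_i$ has conditional law $T_i$ given the earlier samples. Call $X$ *typical* if the same inequalities hold with $T_i$ in place of $S_i$ and $\eta$ in place of $2\eta$. By Azuma's inequality,
$$\Pr[X\text{ is not typical}]\leq2^{2n+2}e^{-t\eta^2/2}.\tag{7}$$

Define the learner $\mathcal O^S$ as follows. If $X$ is calibrated, it outputs $\mathsf{Select}(\mathsf{Loss}_X)$. Otherwise it outputs a minimizer of
$$\Delta(h)=\max_{z,z'}\big|D_h(A_{z,z'})-\widehat T(A_{z,z'})\big|,$$
where $\widehat T$ is the empirical distribution of $X$.

**Lemma 4.4.** *There is a polynomial $t_0(|x|)$ such that, for all $t\geq t_0$, all $n\leq p$ and every predictor $S$, the map $\mathcal O^S$ is a $t$-sample learner.*

*Proof.* Choose $t_0$ so that the bound in (7) is at most $1/(2\delta(p))$. Let $X\leftarrow T^{\otimes t}$ be typical, and assume that (6) holds if $\mathsf{Select}$ is run. These events fail with total probability at most $1/\delta(n)$.

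Let $h$ be the output, let $z^*$ attain $\mathsf{Opt}$, and let $A=A_{h,z^*}$. Then
$$\mathsf{SD}(T,D_h)\leq\mathsf{Opt}+D_h(A)-D_{z^*}(A)\leq2\,\mathsf{Opt}+|D_h(A)-T(A)|.\tag{8}$$

If $X$ is not calibrated, then
$$|D_h(A)-T(A)|\leq\Delta(h)+\eta\leq\Delta(z^*)+\eta\leq\mathsf{Opt}+2\eta.$$

If $X$ is calibrated, the averages of $S_i(A_i)$ and of $T(A_i)$ differ by at most $3\eta$ for every test. The test for $z^*$ gives
$$\mathsf{Loss}_X(z^*)=\frac1t\sum_i\big(S_i(A_i)-D_{z^*}(A_i)\big)\leq\mathsf{Opt}+3\eta.$$
The test for $(h,z^*)$ and (6) then give
$$|D_h(A)-T(A)|\leq\mathsf{Loss}_X(h)+3\eta\leq\mathsf{Opt}+7\eta.$$

In both cases, (8) is at most $3\,\mathsf{Opt}+1/\epsilon(n)$. ∎

### 4.2 Proof of Theorem 4.3 for Sampler-Based Reductions

For each $n\leq p$, let $\mathcal C$ be the set of output distributions of circuits with $\ell(n)$ output bits and descriptions of at most $p$ bits. If $\mathcal C$ is empty, no call uses this $n$, and any predictor will do. Otherwise, let $S_i$ be the member of $\mathcal C$ that minimizes the largest discrepancy from the empirical distribution of $x_1,\dots,x_{i-1}$, over the sets $\{a:T'(a)>T''(a)\}$ with $T',T''\in\mathcal C$. Choose $S_1$ arbitrarily.

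Put $\kappa=\min(\eta/3,\ 1/(100pc_0))$, and consider a call with target $T\in\mathcal C$. If the empirical discrepancy of $T$ is at most $\kappa/2$, so is that of $S_i$. The set on which $S_i$ exceeds $T$ then shows that $\mathsf{SD}(S_i,T)\leq\kappa$.

There are $2^{O(p)}$ sets to consider. By Hoeffding's inequality, for a large polynomial $t=t(|x|)\geq t_0$, we have $\mathsf{SD}(S_i,T)\leq\kappa$ for all $i>2\kappa t$, except with probability $\kappa$. Increase $t$ so that the bound in (7) is also at most $\kappa$. With probability at least $1-2\kappa$, the list $X$ is then typical and
$$\frac1t\sum_i\mathsf{SD}(S_i,T)\leq3\kappa\leq\eta.$$

Such an $X$ is calibrated, and $|\mathsf{Loss}_X(z)-\mathsf{SD}(T,D_z)|\leq3\kappa$ for all $z$. By coupling the coins, the law of $\mathcal O^S(X)$ is within $3\kappa c_0$ of the law of
$$\mathsf{Select}\big(z\mapsto\mathsf{SD}(T,D_z)\big).\tag{9}$$
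This bound holds for each such $X$, so it remains valid when the reduction keeps the samples and their associated registers.

By Lemma 4.4, the reduction is correct with the learners $\mathcal O^S$. Answering every call by (9) changes its acceptance probability by at most $p(2\kappa+3\kappa c_0)\leq1/20$. We obtain a bounded-error QPT machine for $L$ that uses coins with biases
$$F(1^n,T,w)=\max_{z\text{ extending }w}\big(1-\mathsf{SD}(T,D_z)\big).$$
This function is tame by Lemmas 3.2 and 3.3. Lemma 3.4 gives $L\in\mathbf{AWPP}/\mathrm{poly}$. ∎

### 4.3 Proof of Theorem 4.3 for Classical Reductions of Sublinear Depth

Let $t$ be a power of two. Let $q$ bound the number of threads, and let $s\leq2p\,t^{1-c}$ bound the number of calls in a thread. Take both to be powers of two.

Define a PPT-samplable distribution $\mu$ as follows. Choose the coins of $\mathcal R$, a thread, and an index $j\in[s]$ uniformly. Run the thread with uniformly random answers, and output its $j$th call $(1^n,X)$, or $\bot$ if there is none. In this experiment, every sequence of earlier answers has probability at least $2^{-ps}$. Hence, for any oracle and any set $E$ of calls,
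$$\Pr[\mathcal R\text{ makes a call in }E]\leq qs\,2^{ps}\mu(E).\tag{10}$$

A PPT algorithm with an $\mathbf{NP}$ oracle can sample a witness of an $\mathbf{NP}$ relation within any inverse-polynomial distance of uniform [JVV86]. Apply this to the coins of $\mu$ that are consistent with $(n,x_1,\dots,x_{i-1})$, and output the resulting $x_i$. On failure, output a fixed string. Let $S_i$ be the law of this output. Whenever the prefix has positive probability, $S_i$ is within $\eta$ of the conditional law of $x_i$ under $\mu$.

Under $\mu$, conditioned on $n$, every typical list is therefore calibrated. By (7) and (10), the probability that $\mathcal R$ ever submits an uncalibrated list is at most
$$qs\,2^{ps+2p+2}\,e^{-t\eta^2/2}.$$
Since $s\leq2p\,t^{1-c}$ and $q=\mathrm{poly}(|x|,t)$, this is at most $1/20$ for a polynomially bounded choice of $t=t(|x|)\geq t_0$.

By Lemma 4.4, the reduction is correct with the learners $\mathcal O^S$. It therefore still has bounded error if every call is answered by $\mathsf{Select}(\mathsf{Loss}_X)$, without checking calibration.

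Finally, $\mathsf{Loss}_X(z)$ is the statistical distance between the joint distributions $(i,S_i)$ and $(i,D_z)$, where $i$ is uniform in $[t]$. Both are counting distributions as functions of $(x,1^t,1^n,X,z)$. By Lemmas 3.2 and 3.3, the biases used by $\mathsf{Select}$ form a tame function. Lemma 3.4 gives $L\in\mathbf{AWPP}/\mathrm{poly}$. ∎
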